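# FEATURE SELECTION FOR POSITIVE UNLABELLED MULTI-LABEL DATA WITH AN ARBITRARY SHARED PROPENSITY SCORE

Claude

*Autonomous unpublished manuscript*

We study positive unlabelled multi-label data with logistic posterior probabilities, in which the propensity scores of the $K$ labels are proportional to one unknown function. This function is only required to be measurable. It may depend on all $p$ features and vanish on most of the feature space. We ask whether comparing the labels with one another can replace knowledge of the propensity score. We prove that the relevant features are identifiable, for every such mechanism, exactly when at least two labels have different posteriors. We then minimize a pairwise empirical risk from which the propensity score cancels. For $d$ relevant features and conditionally independent labels, the squared estimation error is of order $d(K+\log(np))/(n\delta^2)$, where $\delta$ measures how much the labels differ. For fixed $\delta$ and $p\ge n$, this is the optimal rate for completely labelled data. A minimax lower bound shows that the factor $\delta^{-2}$ is necessary. We also obtain exact feature selection and an excess risk bound under an $\ell_{2,1}$ constraint.

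**Keywords:** positive and unlabelled data, multi-label classification, feature selection, identifiability, minimax rates.

## 1. Introduction

**1.1. Problem description.** In positive unlabelled multi-label (PU-ML) learning, an instance with features $\mathbf x\in\mathbb R^p$ has binary targets $y_1,\dots,y_K$, but only surrogates $s_k\le y_k$ are recorded. The propensity score $e_k(\mathbf x)=P(s_k=1|y_k=1,\mathbf x)$ is the probability that a positive target is recorded. When it depends on $\mathbf x$, a feature may predict $s_k$ without being related to $y_k$. For example, living near a hospital raises the chance of being diagnosed with many diseases. A method which looks for features common to all labels is especially likely to select such a variable.

Teisseyre (2022) proposed feature selection methods for PU-ML data based on weighted risks with the $\ell_{2,1}$ penalty. The weights involve $e_k$, which is replaced, label by label, with the midpoint of an interval containing it. Both labelling schemes in that paper have a property which its methods do not use: *all labels have the same propensity score*. This suggests the following question. If the labelling mechanism is shared but otherwise arbitrary, can the relevant features and the true posteriors be recovered, and at what cost compared with completely labelled data?

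**1.2. Related work.** Much of PU learning assumes a constant propensity score (Elkan and Noto, 2008; Bekker and Davis, 2020). This includes the high-dimensional theory of Song and Raskutti (2020). For a non-constant score, Coudray *et al.* (2023) give risk bounds when the score is known. Gerych *et al.* (2022) identify the score when the classes are separable or when it is a linear function of the posterior. If both the score and the posterior are logistic, they are identifiable up to an interchange (Furmańczyk *et al.*, 2023; see also Tomo *et al.*, 2026). For that model, Rejchel *et al.* (2024) bound the excess risk of predicting the surrogate by a term of order $\sqrt{\log(p)/n}$. The interchange leaves open which features affect the target and which affect its labelling. Schultheis *et al.* (2022) discuss the difficulty of estimating propensities for multi-label data.

The closest work is in ecology. Our assumption is the *proportional bias* assumption of Fithian *et al.* (2015), without their parametric form for the bias. Their model is log-linear, so a covariate's effect on all species is confounded with its effect on sampling, and they use unbiased survey data to separate the two. Removing an unknown common factor by taking ratios goes back at least to Cox (1972). Hessellund *et al.* (2022) do this for multi-type point patterns with log-linear intensities, where it identifies only the differences between coefficient vectors. We show that, for logistic posteriors, the ratios determine the coefficient vectors themselves. Identification through the shape of a link function can be weak (Hastie and Fithian, 2013), so our main task is to quantify it.

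The proofs use several known ideas. These are the comparison of complex poles of sigmoid units (Fefferman, 1994; cf. Sussmann, 1992), rescaling near colliding parameters as in mixture models (Chen, 1995), and the small-ball method (Mendelson, 2015).

**1.3. Contribution.** We give necessary and sufficient conditions for identifying the relevant features, the coefficients and the posteriors (Theorem 1). They follow from a dimension-free inequality which remains valid as the labels become identical.

We then analyse two estimators, neither of which estimates the shared propensity function. The first has excess risk of order $\Lambda\sqrt{K\log(p)/n}$ on an $\ell_{2,1}$ ball of radius $\Lambda$, for well-separated labels (Theorem 2). Teisseyre (2022, Theorem 2) obtained this order with weights computed from the true propensity scores. The second attains the fast rate stated in the abstract and selects exactly the relevant features (Theorem 3 and Corollary 1). Theorem 4 gives lower bounds. To our knowledge, these are the first such guarantees for an unknown propensity score with no assumption of parametric form, smoothness, sparsity or positivity.

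Section 2 introduces the model and the risk, and Section 3 treats identifiability. The two methods are analysed in Sections 4 and 5. Section 6 contains the lower bounds and Section 7 concludes.

## 2. PU-ML learning with a shared propensity score

**2.1. Background.** We observe independent copies $(\mathbf x^{(i)},\mathbf s^{(i)})$, $i=1,\dots,n$, of $(\mathbf x,\mathbf s)$. Throughout, $p\ge4$ and $\mathbf x$ has a density. With $q_k(\mathbf x)=P(y_k=1|\mathbf x)$, we have
$$\mu_k(\mathbf x):=P(s_k=1|\mathbf x)=e_k(\mathbf x)q_k(\mathbf x).$$
Let $\sigma(t)=1/(1+\exp(-t))$. The model is as follows.

**(A1)** $q_k=\sigma(u_k^*)$, where $u_k^*(\mathbf x)=b_k^*+a_k^{*T}\mathbf x$ and $a_k^*\ne0$.

**(A2)** $e_k=\exp(\gamma_k^*)\,e_0$, where $\gamma_k^*\le0$ are unknown constants and $e_0:\mathbb R^p\to[0,1]$ is an unknown measurable function with $Ee_0(\mathbf x)>0$.

Let $A^*$ be the $K\times p$ matrix with rows $a_k^*$ and columns $A_j^*$. The set of relevant features is $T=\{j:A_j^*\neq0\}$. For the quantitative results we fix positive constants $r,B,c,L$ and add two conditions.

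**(A3)** $r\le\|a_k^*\|\le B$ and $|b_k^*|,|\gamma_k^*|\le B$ for all $k$, and $Ee_0(\mathbf x)\ge c$.

**(A4)** $E\exp((a^T\mathbf x)^2/L^2)\le2$ for every unit vector $a$. The orthogonal projection of $\mathbf x$ onto every four-dimensional subspace has a density bounded by $L$.

Condition (A4) holds for $N(0,\Sigma)$ if the eigenvalues of $\Sigma$ are bounded away from zero and infinity. The letters $C$ and $\kappa$ denote positive constants which depend only on $r,B,c,L$ and may change between lines.

We identify an affine function with its coefficient vector. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. Put $\operatorname{dist}(u,v)=\min(\|u-v\|,\|u+v\|)$. The diversity of the labels is measured by
$$\delta_1^2=\min_l\frac1K\sum_k\|a_k^*-a_l^*\|^2,\qquad \delta_2^2=\min_l\frac1K\sum_k\operatorname{dist}(u_k^*,u_l^*)^2 .$$
Thus $\delta_1=0$ when all slope vectors coincide, and $\delta_2=0$ when every $q_k$ equals $q_1$ or $1-q_1$. Both vanish exactly when $q_1=\dots=q_K$.

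The two artificial data sets of Teisseyre (2022) satisfy (A1)–(A4) under both labelling schemes, with $\delta_1^2=\delta_2^2=6/5$ and $3/2$, respectively.

**2.2. Naive approach.** Take $\mathbf x\sim N(0,I)$ and $e_k(\mathbf x)=\sigma(\tau\sum_jx_j)$ with $\tau\ne0$, which is Scheme 2 of that paper. The minimizer $a$ of the logistic risk for $s_k$ satisfies $E[\sigma(a^T\mathbf x)x_j]=E[s_kx_j]$. For $j\notin T$, Gaussian integration by parts gives
$$a_j\,E\sigma'(a^T\mathbf x)=\tau\,E\Big[\sigma'\Big(\tau\sum_ix_i\Big)q_k(\mathbf x)\Big]\ne0 .$$
Hence every irrelevant feature receives a non-zero coefficient. No reweighting based on one label can repair this in general, since by Theorem 1 below the law of $(\mathbf x,s_k)$ need not determine the support of $a_k^*$.

**2.3. Pairwise risk.** Let $\Theta$ be the set of matrices $\theta$ with rows $(\gamma_k,b_k,a_k)$ such that $r\le\|a_k\|\le B$ and $|b_k|,|\gamma_k|\le B$. Define
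$$u_k(\mathbf x)=b_k+a_k^T\mathbf x,\qquad f_k=\gamma_k+\log\sigma(u_k),\qquad \phi_{kl}=\sigma(f_k-f_l).$$
A star marks the value at the true parameter $\theta^*$. Wherever $e_0>0$, we have $\phi_{kl}^*=\mu_k/(\mu_k+\mu_l)$, so this observable ratio is free of $e_0$. We fit all the ratios using
$$\hat Q(\theta)=\frac1n\sum_{i=1}^n\frac1K\sum_{k,l=1}^Ks_k^{(i)}\big(1-\phi_{kl}(\mathbf x^{(i)})\big)^2,\qquad Q(\theta)=E\hat Q(\theta).$$
Instances with no recorded label do not contribute to the sum.

Put $W_k=K^{-1}\sum_l[(1-\phi_{kl})^2-(1-\phi_{kl}^*)^2]$. We have $\phi_{lk}=1-\phi_{kl}$ and
$$\mu_k(1-\phi_{kl})^2+\mu_l\phi_{kl}^2=(\mu_k+\mu_l)\big[(\phi_{kl}-\phi_{kl}^*)^2+\phi_{kl}^*(1-\phi_{kl}^*)\big].$$
Summing over pairs gives, for every $\mathbf x$,
$$\sum_k\mu_kW_k=\frac1K\sum_{k,l}\mu_k(\phi_{kl}-\phi_{kl}^*)^2. \tag{1}$$
The expectation of the left side is $Q(\theta)-Q(\theta^*)$. Thus $\theta^*$ minimizes $Q$ for every $e_0$.

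## 3. Identifiability: From ratios to coefficients

Write $\log\sigma(t)=t/2+\chi(t)$, where $\chi(t)=-\log(2\cosh(t/2))$ is even. The function $\chi'(t)=-\tanh(t/2)/2$ is meromorphic, with simple poles exactly at the odd multiples of $\pi\sqrt{-1}$.

**Lemma 1.** *Let $w_1,\dots,w_J$ be non-constant affine functions with $w_i\ne\pm w_j$ for $i\ne j$.*

*(a) If $P_0+\sum_j[P_j\chi'(w_j)+\tilde P_j\chi''(w_j)]\equiv0$ for polynomials $P_j,\tilde P_j$, then all these polynomials are zero.*

*(b) If $P_0+\sum_j\alpha_j\chi(w_j)\equiv0$ for a polynomial $P_0$ and constants $\alpha_j$, then $P_0=0$ and all $\alpha_j=0$.*

*Proof.* (a) Discard the indices with $P_j=\tilde P_j=0$ and suppose that some remain. Restrict the identity to a generic line. On it, non-zero polynomials stay non-zero and the $w_j$ keep the assumed properties. Write $w_j(t)=\omega_j(t-t_j)$ with real $\omega_j\neq0$ and $t_j$, and let $|\omega_1|$ be the largest of the $|\omega_j|$. The identity extends to complex $t$.

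For an odd prime $N$, the point $t_1+N\pi\sqrt{-1}/\omega_1$ is a pole of $\chi'(w_1)$. Suppose it is also a pole of $\chi'(w_j)$ with $j\ne1$. Then $t_j=t_1$ and $|\omega_j/\omega_1|=N'/N$ for a positive integer $N'$. Moreover, $N'<N$ because $w_j\ne\pm w_1$. This fraction is in lowest terms, so for each $j$ there is at most one such $N$.

Hence $P_1\chi'(w_1)+\tilde P_1\chi''(w_1)$ has a removable singularity at infinitely many poles of $\chi'(w_1)$. The double poles force $\tilde P_1=0$, and then the simple poles force $P_1=0$. This is a contradiction, so no index remains and $P_0=0$.

(b) Apply (a) to each partial derivative. ∎

The error in the logarithm of the ratio for labels $k,l$ is
$$H_{kl}:=f_k-f_l-f_k^*+f_l^*=\ell+\chi(u_k)-\chi(u_l)-\chi(u_k^*)+\chi(u_l^*), \tag{2}$$
where $\ell$ is the affine function
$$\ell=\gamma_k-\gamma_l-\gamma_k^*+\gamma_l^*+\tfrac12(u_k-u_l-u_k^*+u_l^*).$$
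We compare it with
$$\rho_{kl}=\|\ell\|+\min\big(\|g\|+\|h\|\,\|w\|\big), \tag{3}$$
where
$$g=u_k-u_l-u_k^*+u_l^*,\qquad h=u_k^*-u_l^*,\qquad w=u_l-u_l^* .$$
The minimum is over the sixteen ways of changing the signs of $u_k,u_l,u_k^*,u_l^*$ in $g,h,w$, with $\ell$ held fixed. These changes do not affect the right side of (2). The product $\|h\|\|w\|$ expresses the fact that a common shift of two labels is visible only in proportion to their difference.

**Lemma 2.** *Assume (A4). For every $\alpha>0$ there is $\kappa_\alpha>0$, depending only on $\alpha,r,B,L$, such that for all $\theta,\theta^*\in\Theta$ and all $k,l$,*
$$P\big(|H_{kl}(\mathbf x)|<\kappa_\alpha\rho_{kl}\big)\le\alpha .$$

*Proof.* The function $H=H_{kl}$ depends only on the projection of $\mathbf x$ onto a four-dimensional subspace containing the four slope vectors. This projection has density at most $L$ and second moment at most $4L^2$. It therefore suffices to prove the following for every fixed ball in $\mathbb R^4$: the Lebesgue measure of its intersection with $\{|H|<\eta\rho_{kl}\}$ tends to zero as $\eta\to0$, uniformly in the parameters.

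Suppose this fails along a sequence of parameters and values $\eta\to0$. Passing to a subsequence, we may assume that $\ell,u_k,u_l,u_k^*,u_l^*$ converge. We mark limits by bars. The last four limits are non-constant. Change the signs of these four functions so that no two limits are opposite, and let
$$\tilde\rho=\|\ell\|+\|g\|+\|h\|\|w\|\ge\rho_{kl}>0$$
be computed with these signs. We show that a subsequence of $H/\tilde\rho$ converges pointwise to a non-zero real-analytic function. Its zero set is null, so dominated convergence then gives a contradiction.

*Case 1: $\tilde\rho$ has a positive limit.* It suffices to show that $\bar H\not\equiv0$. Otherwise, Lemma 1(b) gives $\bar\ell=0$ and the equality of multisets $\{\bar u_k,\bar u_l^*\}=\{\bar u_l,\bar u_k^*\}$. Then either $\bar g=\bar h=0$ or $\bar g=\bar w=0$. In both cases $\tilde\rho\to0$, a contradiction.

*Case 2: $\tilde\rho\to0$.* Then $\bar g=0$ and at least one of $\bar h,\bar w$ is zero. Since $u_k-g=u_l^*+h+w$,
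$$H=\ell+g\int_0^1\chi'(u_k-tg)\,dt+hw\int_0^1\!\!\int_0^1\chi''(u_l^*+th+t'w)\,dt\,dt' .$$
Along a subsequence, $\ell/\tilde\rho$, $g/\tilde\rho$ and $hw/\tilde\rho$ converge to polynomials $P_0,P_1,P_2$. These are not all zero, because the three terms of $\tilde\rho$, divided by $\tilde\rho$, sum to one, and a product of affine functions of norm one is non-zero.

If $\bar h=\bar w=0$, the limit of $H/\tilde\rho$ is
$$P_0+P_1\chi'(\bar u_k)+P_2\chi''(\bar u_k).$$
If exactly one of $\bar h,\bar w$ is non-zero, it equals $\bar u_k-\bar u_l^*$, and $P_2=(\bar u_k-\bar u_l^*)P_3$ for an affine $P_3$. Then $\bar u_k\neq\pm\bar u_l^*$, and the limit is
$$P_0+P_1\chi'(\bar u_k)+P_3\big[\chi'(\bar u_k)-\chi'(\bar u_l^*)\big].$$
By Lemma 1(a), neither function vanishes identically. ∎

We next combine the pairs. Let $\Pi$ subtract from each column of a matrix the mean of its entries, and define
$$\rho(\theta)^2=\frac1K\sum_{k,l}\rho_{kl}^2,$$
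$$\mathcal E(\theta)=\|\Pi(A-A^*)\|^2+\delta_1^2\|A-A^*\|^2+\delta_2^2\sum_k\operatorname{dist}(u_k,u_k^*)^2 .$$
Let $R(\theta)$ be the logistic risk of $u_1,\dots,u_K$ for the *true* targets, summed over the labels.

**Lemma 3.** *For $\theta,\theta^*\in\Theta$ we have $\mathcal E(\theta)\le C\rho(\theta)^2$. If $\delta:=\min(\delta_1,\delta_2)>0$, then*
$$R(\theta)-R(\theta^*)\le C\sum_k\|u_k-u_k^*\|^2\le C\delta^{-2}\mathcal E(\theta). \tag{4}$$

*Proof.* Put $\Delta_k=a_k-a_k^*$. The slope vector of $\ell$ is $(\Delta_k-\Delta_l)/2$, so (3) gives
$$\|\Delta_k-\Delta_l\|\le2\rho_{kl},\qquad \operatorname{dist}(u_k^*,u_l^*)\operatorname{dist}(u_l,u_l^*)\le\rho_{kl}. \tag{5}$$
The matrix $G=u_ku_k^T-u_lu_l^T-u_k^*u_k^{*T}+u_l^*u_l^{*T}$ is invariant under sign changes. For every choice of signs,
$$G=\big[u_ku_k^T-(u_k-g)(u_k-g)^T\big]+hw^T+wh^T .$$
The minimizing signs show that $\|G\|\le C\rho_{kl}$.

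Now use the original signs and keep only the block corresponding to the slopes. The slope vectors of $g,h,w$ are $\Delta_k-\Delta_l$, $a_k^*-a_l^*$ and $\Delta_l$. By (5), this block of the bracket has norm at most $C\rho_{kl}$. Since $\|vz^T+zv^T\|\ge\|v\|\|z\|$ for all vectors $v,z$, we obtain
$$\|a_k^*-a_l^*\|\,\|\Delta_l\|\le C\rho_{kl}. \tag{6}$$
Square (5) and (6), sum over $k,l$, and use $\sum_{k,l}\|\Delta_k-\Delta_l\|^2=2K\|\Pi(A-A^*)\|^2$. This proves the first assertion.

The first inequality in (4) follows from (A4) and the bound
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(t))\,\|\,\mathrm{Ber}(\sigma(t'))\big)\le(t-t')^2/8, \tag{7}$$
which holds because $\sigma'\le1/4$. The second follows from
$$\|u_k-u_k^*\|\le C\big(\|\Delta_k\|+\operatorname{dist}(u_k,u_k^*)\big).$$
This is immediate unless $\operatorname{dist}(u_k,u_k^*)=\|u_k+u_k^*\|$. In that case the sum in parentheses is at least $2\|a_k^*\|\ge2r$, while the left side is at most $4B$. ∎

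We call a quantity *identifiable* if it is the same in all models satisfying (A1) and (A2) which generate the given law of $(\mathbf x,\mathbf s)$.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) The set $T$ is identifiable if $q_1,\dots,q_K$ are not all equal.*

*(b) The matrix $A^*$ is identifiable if $\delta_1>0$.*

*(c) The posteriors $q_1,\dots,q_K$ are identifiable if $\delta_1>0$ and $\delta_2>0$.*

*Conversely, if one of these conditions fails, there is a model with the same posteriors in which the corresponding quantity is not identifiable.*

*Proof.* Suppose that a model with parameter $\theta$ generates the same law. Every $H_{kl}$ vanishes almost surely on $\{e_0>0\}$, and hence on a set of positive Lebesgue measure. By analyticity, $H_{kl}\equiv0$. Choose $r,B$ so that $\theta,\theta^*\in\Theta$, and apply Lemmas 2 and 3 with a standard normal feature vector. They give $\rho(\theta)=0$ and $\mathcal E(\theta)=0$. If $\delta_1>0$, then $A=A^*$. If $\delta_2>0$, then $u_k=\pm u_k^*$ for every $k$. Either conclusion determines $T$, and together they give $u_k=u_k^*$.

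For the converse, take the $s_k$ independent given $\mathbf x$, so that their conditional law is determined by the $\mu_k$. Suppose that
$$\sigma(u_k^*)/\sigma(u_k)=c_k\,\omega(\mathbf x),\qquad k=1,\dots,K,$$
for constants $c_k>0$ and a continuous function $\omega$. Let $e_0$ be a sufficiently small multiple of the indicator of a ball of positive probability. Then the scores $c_k\omega e_k$ satisfy (A2), and together with the posteriors $\sigma(u_k)$ they generate the same $\mu_k$. Since $\sigma(t)=\exp(t)\sigma(-t)$, the following choices have the required property.

- If all $u_k^*$ are equal, let all $u_k$ equal one non-constant affine function with a different support.
- If $\delta_1=0$, let $u_k=-u_k^*$.
- If $\delta_2=0$, write $u_k^*=\epsilon_ku_1^*$ with $\epsilon_k=\pm1$, and let $u_k=\epsilon_k(u_1^*+1)$. ∎

## 4. Method A: Pairwise risk with an $\ell_{2,1}$ constraint

From now on we assume (A1)–(A4). Both methods rest on the following consequence of Lemma 2. For all $\theta\in\Theta$ and all $k,l$,
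$$P\big(\mu_k(\phi_{kl}-\phi_{kl}^*)^2\ge\kappa\rho_{kl}^2\big)\ge c/4 . \tag{8}$$
Indeed, $P(e_0\ge c/2)\ge c/2$. Outside an event of probability $c/8$, the functions $u_k,u_l,u_k^*,u_l^*$ are bounded in absolute value by $C$. Outside another such event, $|H_{kl}|\ge\kappa_{c/8}\rho_{kl}$. On the remaining part of $\{e_0\ge c/2\}$ we have $\mu_k\ge\kappa$, and the mean value theorem gives $|\phi_{kl}-\phi_{kl}^*|\ge\kappa|H_{kl}|$.

Combining (1), (8) and Lemma 3, we obtain
$$Q(\theta)-Q(\theta^*)\ge\kappa\,\mathcal E(\theta),\qquad\theta\in\Theta. \tag{9}$$

Let $\hat\theta$ minimize $\hat Q$ over $\{\theta\in\Theta:\sum_j\|A_j\|\le\Lambda\}$. The next result allows arbitrary dependence between the labels.

**Theorem 2.** *If $\sum_j\|A_j^*\|\le\Lambda$, then $E\,\mathcal E(\hat\theta)\le C\Lambda\sqrt{K\log(p)/n}$. In particular, if $\delta=\min(\delta_1,\delta_2)>0$, then*
$$E\big[R(\hat\theta)-R(\theta^*)\big]\le\frac{C\Lambda}{\delta^2}\sqrt{\frac{K\log p}{n}} .$$

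*Proof.* Since $E\hat Q(\hat\theta)\le Q(\theta^*)$, by (9) and (4) it suffices to bound $E[Q(\hat\theta)-\hat Q(\hat\theta)]$. Write $Q-\hat Q=K^{-1}\sum_{k,l}U_{kl}$, where $U_{kl}(\theta)$ is the expectation of $s_k(1-\phi_{kl})^2$ minus its sample mean. For $t\ge2r$, let $S_{kl}(t)$ be the supremum of $U_{kl}$ over $\theta\in\Theta$ with $\|a_k\|_1+\|a_l\|_1\le t$.

We use the contraction inequality of Maurer (2016), as did Rejchel *et al.* (2024). For $M$-Lipschitz functions $F_i$, a class of vector sequences $(v_i)$ and independent Rademacher variables, it states that
$$E\sup_v\sum_i\epsilon_iF_i(v_i)\le\sqrt2\,M\,E\sup_v\sum_{i,j}\epsilon_{ij}v_{ij}.$$
The function $s_k(1-\phi_{kl})^2$ is Lipschitz in $(\gamma_k-\gamma_l,u_k,u_l)$ with an absolute constant. Symmetrization, contraction and (A4) give
$$ES_{kl}(t)\le\frac{C}{\sqrt n}+Ct\,E\Big\|\frac1n\sum_i\epsilon_i\mathbf x^{(i)}\Big\|_\infty\le Ct\sqrt{\frac{\log p}n}.$$
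Changing one observation changes $S_{kl}(t)$ by at most $1/n$. By the Efron–Stein inequality, its variance is at most $1/n$.

Put $t_j=2^{j+1}r$ and $Y_{kl}=2\sup_{j\ge0}S_{kl}(t_j)_+/t_j$. Then
$$Y_{kl}\le C\sqrt{\log(p)/n}+2\sum_{j\ge0}|S_{kl}(t_j)-ES_{kl}(t_j)|/t_j,$$
so $EY_{kl}^2\le C\log(p)/n$. For $\theta\in\Theta$, the number $\|a_k\|_1+\|a_l\|_1$ lies in some interval $(t_j/2,t_j]$. Hence $U_{kl}(\theta)\le(\|a_k\|_1+\|a_l\|_1)Y_{kl}$.

Minkowski's inequality gives $\sum_k\|\hat a_k\|_1^2\le\Lambda^2$. By the Cauchy–Schwarz inequality,
$$Q(\hat\theta)-\hat Q(\hat\theta)\le\frac{2\Lambda}{\sqrt K}\Big(\sum_{k,l}Y_{kl}^2\Big)^{1/2}.$$
Taking expectations completes the proof. ∎

## 5. Method B: Pairwise risk with an information criterion

Let $d\le p$ be an upper bound on $|T|$. Let $\Theta_d$ consist of those $\theta\in\Theta$ for which $T(\theta):=\{j:A_j\ne0\}$ has at most $d$ elements.

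Suppose that $s_1,\dots,s_K$ can be divided into blocks of size at most $m$ which are independent given $\mathbf x$. The value $m=1$ means conditional independence, while $m=K$ imposes no restriction. Put
$$\nu=d\,(K+\log(np)),\qquad\varepsilon^2=m\nu/n .$$

**Theorem 3.** *There are positive constants $C_0,\kappa_0$, depending only on $r,B,c,L$, such that the following holds. If $n\ge C_0d\log(nKp)$, then with probability at least $1-1/n$,*
$$\hat Q(\theta)-\hat Q(\theta^*)\ge\kappa_0\,\mathcal E(\theta)-C_0\varepsilon^2\qquad\text{for all }\theta\in\Theta_d. \tag{10}$$

*Proof.* Let $E_n$ denote the sample mean. By (1), $\hat Q(\theta)-\hat Q(\theta^*)=V(\theta)^2+Z(\theta)$, where
$$V^2=\frac1K\sum_{k,l}V_{kl}^2,\qquad V_{kl}^2=E_n\,\mu_k(\phi_{kl}-\phi_{kl}^*)^2,\qquad Z=E_n\sum_k(s_k-\mu_k)W_k .$$
These definitions also make sense outside $\Theta$.

*Step 1: The design.* Each of the following two events has probability at least $1-1/(4n)$:

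- $\max_i\|\mathbf x^{(i)}\|\le Cn\sqrt p$;
- $E_n(a^T\mathbf x)^2\le8L^2\|a\|^2$ for all $a$ with at most $2d$ non-zero entries.

The first claim is Markov's inequality. For the second, (A4) gives $P(E_n(a^T\mathbf x)^2>2L^2)\le\exp(-n)$ for a fixed unit vector $a$. Apply this to $1/2$-nets of the relevant coordinate spheres, which have at most $(5p)^{2d}$ points in total.

The functions $\sigma$ and $\log\sigma$ are 1-Lipschitz. Hence, on the second event, if the slopes of $\theta$ and $\theta'$ are supported in a common set of at most $2d$ features, then
$$\frac1K\sum_{k,l}E_n(\phi_{kl}-\phi_{kl}')^2\le C\|\theta-\theta'\|^2 .$$
For such parameters it follows that
$$|V(\theta)-V(\theta')|\le C\|\theta-\theta'\|,\qquad E_n\sum_k(W_k-W_k')^2\le C\|\theta-\theta'\|^2. \tag{11}$$

*Step 2: A lower bound on $V$.* Fix $k,l$ and $\theta\in\Theta_d$. By (8) and Chernoff's bound, with probability at least $1-\exp(-cn/32)$, the event in (8) occurs for at least $cn/8$ observations. Then $V_{kl}\ge\kappa\rho_{kl}$.

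Both $V_{kl}$ and $\rho_{kl}$ depend only on rows $k,l$ of $\theta$. On the first event of Step 1, they are $Cn\sqrt p$-Lipschitz in these rows. The possible pairs of rows have an $n^{-2}p^{-1/2}$-net with at most $\exp(Cd\log(np))$ points. Take a union bound over this net and over $k,l$. With a further exceptional probability of at most $1/(4n)$, we get $\rho_{kl}\le C(V_{kl}+1/n)$ for all $\theta\in\Theta_d$ and all $k,l$. Thus
$$\rho(\theta)\le C(V(\theta)+\varepsilon),\qquad\theta\in\Theta_d. \tag{12}$$

*Step 3: A covering adapted to $\rho$.* The distance $\|\theta-\theta^*\|$ may be much larger than $\rho(\theta)$, so we do not localize around $\theta^*$. Instead, we construct a deterministic family of at most $\exp(C\nu)$ pairs $(J,\theta^0)$, where $|J|\le2d$ and the slopes of $\theta^0$ are supported in $J$. Every $\theta\in\Theta_d$ will have a pair with
$$T(\theta)\subseteq J,\qquad\|\theta-\theta^0\|\le C\big(\rho(\theta)+\sqrt{K/n}\big). \tag{13}$$

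Let $J$ be the union of $T$ and a $d$-element set containing $T(\theta)$. Choose $l$ with $\sum_k\rho_{kl}^2\le\rho(\theta)^2$. By (3), each $u_k$ is within $\rho_{kl}$ of one of the eight functions $\pm u_l\pm u_k^*\pm u_l^*$. The constant term of $\ell$ is at most $\rho_{kl}$ in absolute value, which then determines $\gamma_k$ up to $C\rho_{kl}$. Thus row $k$ is within $C\rho_{kl}$ of the image of row $l$ under one of eight affine maps. These maps are $C$-Lipschitz and depend only on $\theta^*,k,l$.

Define $\theta^0$ by applying the chosen maps to the point nearest to row $l$ in a fixed $n^{-1/2}$-net of the admissible rows supported in $J$. Then (13) holds. The number of choices is at most
$$p^d\cdot K\cdot8^K\cdot(C\sqrt n)^{2d+2}\le\exp(C\nu).$$

*Step 4: The noise.* Condition on a design for which the events of Steps 1 and 2 hold. Then $Z(\theta)$ is a sum of independent centred terms, one for each observation and block. We have $|W_k|\le1$ and $W_k^2\le4K^{-1}\sum_l(\phi_{kl}-\phi^*_{kl})^2$. Hence the terms are bounded by $m/n$, and their variances sum to at most $4mV(\theta)^2/n$. For $z>0$, Bernstein's inequality gives, with probability at least $1-2\exp(-z)$,
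$$|Z(\theta^0)|\le C\big(V(\theta^0)\sqrt{mz/n}+mz/n\big). \tag{14}$$

Consider the space of parameters with slopes supported in $J$. Its dimension is at most $K(2d+2)$. By Hoeffding's inequality and (11), $Z(\theta)-Z(\theta')$ has sub-Gaussian norm at most $C\sqrt{m/n}\,\|\theta-\theta'\|$ on this space. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6), applied to a Euclidean ball, gives with probability at least $1-2\exp(-z)$,
$$\sup_{\|\theta-\theta^0\|\le t}|Z(\theta)-Z(\theta^0)|\le Ct\sqrt{m/n}\,\big(\sqrt{Kd}+\sqrt z\big). \tag{15}$$

Take $z=C\nu$. With probability at least $1-1/(4n)$, (14) and (15) hold for all pairs from Step 3 and all $t=2^j\sqrt{K/n}$ with $0\le j\le C\log n$. These radii suffice, since $\rho(\theta)\le C\sqrt K$.

For $\theta\in\Theta_d$, take its pair and the smallest such radius $t\ge\|\theta-\theta^0\|$. By (11)–(13), both $t$ and $V(\theta^0)$ are at most $C(V(\theta)+\varepsilon)$. Therefore
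$$|Z(\theta)|\le C\varepsilon(V(\theta)+\varepsilon)\le\tfrac12V(\theta)^2+C\varepsilon^2 .$$
Inequality (10) now follows from (12) and Lemma 3. ∎

To state the selection result, define the strength of feature $j$ by
$$\beta_j^2=\|\Pi A_j^*\|^2+(\delta_1^2+\delta_2^2)\|A_j^*\|^2 .$$

**Corollary 1.** *Let the assumptions of Theorem 3 hold.*

*(a) If $\hat\theta$ minimizes $\hat Q$ over $\Theta_d$, then $E\,\mathcal E(\hat\theta)\le C\varepsilon^2$. In particular, if $\delta=\min(\delta_1,\delta_2)>0$, then*
$$E\|\hat A-A^*\|^2+E\big[R(\hat\theta)-R(\theta^*)\big]\le C\,\frac{m\,d\,(K+\log(np))}{n\,\delta^2}.$$

*(b) Let $\lambda>C_0\varepsilon^2$ and $\min_{j\in T}\beta_j^2\ge2\lambda/\kappa_0$. With probability at least $1-1/n$, every minimizer $\hat\theta$ of $\hat Q(\theta)+\lambda|T(\theta)|$ over $\Theta_d$ satisfies $T(\hat\theta)=T$.*

*Proof.* (a) Use (10) on the event of Theorem 3 and the bound $\mathcal E\le CK$ outside it. Then apply (4).

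(b) We have $\mathcal E(\theta)\ge\sum_{j\in T\setminus T(\theta)}\beta_j^2$. By (10), the criterion at $\theta$ exceeds its value at $\theta^*$ by at least
$$2\lambda|T\setminus T(\theta)|+\lambda(|T(\theta)|-|T|)-C_0\varepsilon^2=\lambda\,|T\,\triangle\,T(\theta)|-C_0\varepsilon^2 .$$
This is positive whenever $T(\theta)\ne T$. ∎

The two terms of $\beta_j^2$ have different roles. The part of an effect which varies between the labels is detected regardless of their diversity. An effect common to all labels, such as that of the first feature in Artificial data set 1 of Teisseyre (2022), is detected through the second term only.

**Remark 1.** Assumptions (A1) and (A2) need only hold approximately. Suppose that $|P(s_k=1|\mathbf x)-\mu_k|\le\eta\mu_k$, where $\mu_k=e_0\exp(f_k^*)$ and $\eta\le1$. In Step 4, the variance bound at most doubles. By the Cauchy–Schwarz inequality, $Z(\theta)$ has conditional mean at most $2\eta\sqrt K\,V(\theta)$ in absolute value. Hence (10) holds with $\varepsilon^2+K\eta^2$ in place of $\varepsilon^2$.

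## 6. Lower bounds

We now show that the dependence on diversity cannot be removed by any method. Let $\mathcal P_\delta$ be the class of models satisfying (A1)–(A3) with $r=1$, $B=3$ and $c=1/8$, in which $\mathbf x\sim N(0,I)$, $m=1$, $|T|\le d$ and $\min(\delta_1,\delta_2)\ge\delta$.

**Theorem 4.** *Let $K,d\ge2$, $p\ge16d^2$, $0<\delta\le1/2$ and $n\delta^2\ge d\log(p)\log(1/\delta)$.*

*(a) Every estimator $\hat A$ satisfies*
$$\sup_{\mathcal P_\delta}E\|\hat A-A^*\|^2\ge(d-1)\max\Big\{\frac K{4n},\ \frac{\log p}{64\,n\delta^2}\Big\}.$$

*(b) For every selector $\hat T$, there is a model in $\mathcal P_\delta$ with*
$$\min_{j\in T}\|A_j^*\|^2\ge\frac{\log p}{16\,n\delta^2}\qquad\text{and}\qquad P(\hat T\ne T)\ge\frac12 .$$

*Proof.* In all models below, $b_k^*=\gamma_k^*=0$, and the first column of $A^*$ has entries $\alpha_k=1+2\delta\,(k\bmod2)$. For each $l$, at least $K/3$ labels have the opposite parity, and $\alpha_k+\alpha_l\ge2$. Hence $\delta_1,\delta_2\ge\delta$ whatever the other columns are.

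*A common effect hidden by the propensity score.* Choose $d-1$ disjoint groups of features in $\{2,\dots,p\}$, each of size
$$M=\lfloor(p-1)/(d-1)\rfloor\ge\max(16,\sqrt p).$$
Put $\beta^2=\log(p)/(16n\delta^2)$. Pick one feature $J_i$ from each group. Let $v\in\mathbb R^p$ equal $\beta/\sqrt K$ at these features and zero elsewhere. Then
$$\|v\|^2=\frac{(d-1)\beta^2}K\le\frac1{32\log(1/\delta)}<1. \tag{16}$$
With $t=v^T\mathbf x$, define the law $P_v$ by
$$q_k=\sigma(\alpha_kx_1+t),\qquad e_0=\min\Big\{\frac12,\ \frac{\sigma(x_1)}{4\sigma(x_1+t)}\Big\}.$$
Since $e_0\ge1/4$ for $t\le0$, we have $Ee_0\ge1/8$, and the model belongs to $\mathcal P_\delta$. All its non-zero columns have norm at least $\beta$.

Let $\mu_k^v$ be the conditional mean of $s_k$ under $P_v$, and let $P_0$ correspond to $v=0$. The function $\psi=\log\sigma$ satisfies $|\psi'|\le1$ and $|\psi''|\le1/4$. Without the truncation at $1/2$, the value of $\log(\mu_k^v/\mu_k^0)$ would be the second difference
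$$\psi(\alpha_kx_1+t)-\psi(\alpha_kx_1)-\psi(x_1+t)+\psi(x_1).$$
The truncation changes it by at most $(|t|-\log2)_+$. Therefore
$$|\log(\mu_k^v/\mu_k^0)|\le\tfrac12\delta|x_1||t|+(|t|-\log2)_+ .$$
For a standard normal $\xi$ and $z\ge0$, we have $E(|\xi|-z)_+^2\le\exp(-z^2/2)$. By (16), it follows that $E(|t|-\log2)_+^2\le\delta^2\|v\|^2$.

Both $\mu_k^v$ and $\mu_k^0$ are at most $1/2$, so their logits differ by at most $2|\log(\mu_k^v/\mu_k^0)|$. Using (7) and the independence of $x_1$ and $t$, we obtain
$$\mathrm{KL}(P_v^n\,\|\,P_0^n)\le2nK\delta^2\|v\|^2=\tfrac18(d-1)\log p .$$

Draw the $J_i$ independently and uniformly. The last quantity bounds the mutual information between $(J_1,\dots,J_{d-1})$ and the data. By independence, it also bounds the sum of the mutual informations for the individual $J_i$. Fano's inequality gives, for any estimators $\hat J_i$,
$$\frac1{d-1}\sum_iP(\hat J_i\ne J_i)\ge1-\frac{\log(p)/8+\log2}{\log M}\ge\frac12 .$$
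Since $T$ determines all the $J_i$, this proves (b).

Given $\hat A$, let $\hat J_i$ correspond to the nearest candidate submatrix in group $i$. Distinct candidates are $\sqrt2\beta$ apart, so each error contributes at least $\beta^2/2$ to $\|\hat A-A^*\|^2$. The average risk is thus at least $(d-1)\beta^2/4$, which is the second bound in (a).

*Completely labelled data.* Take $e_0\equiv1$. Let the entries of columns $2,\dots,d$ be independent and uniform on $\{\pm n^{-1/2}\}$, and let the remaining columns be zero. Since $n\ge d$, these models belong to $\mathcal P_\delta$. By (7), changing one sign gives a divergence of at most $1/2$ between the laws of the sample. By Pinsker's inequality, their total variation distance is at most $1/2$. Each sign is therefore misjudged with probability at least $1/4$, at a cost of at least $1/n$. This gives the first bound in (a). ∎

With $e_0\equiv1$ and $\beta^2=\log(p)/n$, the first construction and (7) give the lower bound $(d-1)\log(p)/(4n)$. Thus even completely labelled data do not allow a rate better than $d(K+\log p)/n$, the usual rate under group sparsity (Lounici *et al.*, 2011).

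Suppose now that $\log n=O(\log p)$ and that the conditions of Theorems 3 and 4 hold. The upper and lower bounds then compare as follows.

- For fixed $\delta$, the minimax rate is $d(K+\log p)/n$. An arbitrary shared propensity score costs only a constant factor.
- For $K=O(\log p)$, the minimax rate is $d\log(p)/(n\delta^2)$. The cost is of exact order $\delta^{-2}$.
- If, in addition, $d$ is bounded, the threshold for exact selection is $\min_{j\in T}\|A_j^*\|^2\asymp\log(p)/(n\delta^2)$.

## 7. Conclusions

When logistic labels share a labelling mechanism, that mechanism need not be estimated. Two different labels already determine the relevant features. Sufficiently diverse labels allow estimation at the rate available for completely labelled data. The cost of not knowing the mechanism falls on the effects common to all labels, and it grows as the inverse square of the diversity.

Several limitations remain. The pairwise risk is not convex, and Method B involves a search over subsets. Our guarantees concern global minimizers, and we give neither an efficient algorithm nor experiments. The constant in Lemma 2 comes from a compactness argument and is not explicit, and (A4) excludes discrete features. Finally, when $K\gg\log p$ and $\delta\to0$ simultaneously, our upper bound contains the term $dK/(n\delta^2)$ where the lower bound has $dK/n$. We leave this gap open.
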